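# Noiseless Gaussian regression with almost no spare memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Writing down a unit vector of $\mathbb R^d$ to accuracy $2^{-L}$ takes about $(d-1)L$ bits. We ask how many exact Gaussian observations a one-pass learner needs to find such a vector when its whole memory is $M=(d-1)L+R$ bits. We assume $L/(d\log d)\to\infty$, $M=O(dL)$ and $R\ge\log_2d$. If $R/M\ge\max\{d^{-1/5},(d/L)^{1/2}\}$, the answer is $(1+o(1))\frac{d^2}{6}\ln(M/R)$. For smaller $R$ we determine it within a factor $5+o(1)$. With only about $\log_2d$ spare bits it has order $d^2\log\min\{d,L/d\}$, so it eventually stops growing with the precision.

**Contents**

1. Introduction
2. Cells, slices, and the learning problem
3. Moments along a random flag
4. Storage and progress
5. A learner that fits in the space of its answer

## 1 Introduction

A finite memory must hold both the digits of a solution already found and the data from which the next digits will be computed. At high precision the former can fill nearly all of it. This paper measures the resulting cost in observations.

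The setting is that of [1]. A signal is uniform on $S^{d-1}$. A learner reads standard Gaussian rows, each with its exact inner product with the signal, and keeps $M$ bits between rows. Let $T^*$ be the least number of rows that gives angular error at most $\epsilon=2^{-L}$ with probability $2/3$. The answer alone occupies about $(d-1)L$ bits, so we define the *redundancy*
$$R=M-(d-1)L .$$

How does $T^*$ depend on $R$? Corollary 2.5 of [1] gives $T^*\ge cdL/(1+M/d^2)$. For $L\ge d$ and $M\asymp dL$, this bound has order $d^2$ whether the memory is twice the length of the answer or equal to it. We show that these two situations differ.

Assume $L/(d\log d)\to\infty$, $M=O(dL)$ and $R\ge\log_2d$, and put $\eta=\max\{d^{-1/5},(d/L)^{1/2}\}$. Theorem 2.2 has two consequences. The first is
$$T^*\sim\frac{d^2}{6}\ln\frac MR\qquad\text{when }R\ge\eta M.$$
In this range, each further $d^2/6$ observations divide the necessary fraction of spare memory by about $e$.

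The second is that this growth stops. For every allowed $R$,
$$T^*\asymp d^2\ln\frac{M}{R+L+d^2}.$$
Thus, once $L\ge d^2$, a learner with essentially no spare memory needs $\Theta(d^2\log d)$ observations, however high the precision. The bound of [1] is too small by an unbounded factor whenever $R=o(M)$.

We do not determine the leading constant for all $R$. For $L\ge d^2$ and $R=O(L)$, our bounds place $T^*/(d^2\ln d)$ between $1/30-o(1)$ and $1/6+o(1)$.

### 1.1 Memory bounds and earlier methods

Sharan, Sidford and Valiant [3] proved a memory–sample tradeoff for Gaussian regression with tiny noise. They noted that randomized Kaczmarz [4], with $O(dL)$ observations, was the best method known for $O(dL)$ bits. The papers [1, 2] show that this order is optimal when $M=O(d^2)$. Here the answer itself is longer than $d^2$ bits. The inequality of [1] quoted above is the strongest earlier lower bound that we know in this range. Treating redundancy as the resource is familiar from succinct data structures [5].

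Our geometric starting point is the affine-tube and Gram-determinant calculation in [1, Lemmas 3.2, 5.2 and 5.3]. We give each point in that calculation its own measure, exponent and radius, and iterate along nested slices. For volumes of sections, a similar iteration appears in Dann, Paouris and Pivovarov [6, Proposition 3.1], building on Furstenberg and Tzkoni [7].

Proposition 4.5 fixes a final state, bounds a high moment, and sums over final states. This device comes from Raz [8] and is also used in [3]. Charging each sample conditionally on the preceding state resembles the information cost of Braverman, Garg and Woodruff [9]. Our learner combines iterative refinement [10] with Slepian–Wolf binning [11].

### 1.2 How the two bounds work

The formula has a simple motivation. An affine subspace of codimension $p$ is described by about $p(d-p)$ numbers. Carrying one digit of precision through Gaussian elimination therefore costs $\sum_pp(d-p)\approx d^3/6$ bit-steps. After $\ell$ digits have been found, about $M-d\ell$ bits remain free. This suggests
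$$T\approx\frac{d^3}{6}\int_0^L\frac{d\ell}{M-d\ell}.$$

For a lower bound, the difficulty is that nothing obliges a learner to store its digits. It could forget some of them, or bring a few equations to full precision before the others. The upper bound shows that such savings exist: one coordinate can be left out of memory, because the next equation restores it. This is why the logarithm saturates.

The lower bound uses three estimates.

| Estimate | Content |
|---|---|
| Proposition 4.3 | Stored digits and progress on new digits are charged to the same $M$ bits |
| Lemma 4.4 | The stored information grows slowly, so large losses are rare |
| Proposition 4.5 | A learner holding well under $d\lambda$ bits about the signal makes almost no progress beyond precision $2^{-\lambda}$ |

Section 3 supplies the moment bounds behind all three. Section 4 proves the lower bound, and Section 5 constructs the learner.

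## 2 Cells, slices, and the learning problem

Put $n=d-1$, and let $\sigma$ be uniform probability on $S^{d-1}$. We write $\log$ for $\log_2$. Matrix norms are operator norms, and a Gaussian matrix has independent $N(0,1)$ entries. The letter $C$ denotes varying absolute constants.

### 2.1 Cells and slices

For an integer $j\ge0$, let $\mathcal D_j$ be the grid of half-open cubes of side $2^{-j}/\sqrt d$, called *cells*. These grids are nested, and the cells of $\mathcal D_j$ have diameter $2^{-j}$. Write $Q_j(z)$ for the cell containing $z$.

**Lemma 2.1 (Cell estimates).** Let $Q\in\mathcal D_j$.

1. For every unit vector $c$, $\sigma(B(c,t))\le t^n$. Hence $\sigma(Q)\le2^{-nj}$.
2. A ball of radius $t\ge2^{-j}$ meets at most $(C2^jt)^d$ cells of $\mathcal D_j$.
3. If $X$ is a $p\times d$ Gaussian matrix with $p\le d$, then $\mathbb E\operatorname{vol}_p(XQ)\le C^d2^{-pj}$.

*Proof.* The cap bound is [1, Lemma 2.3]. Let $\omega_p$ be the volume of the unit ball of $\mathbb R^p$. Integrating $e^{-\pi\|y\|^2}$ over the ball of radius $\sqrt d$ gives $\omega_pd^{p/2}\le e^{\pi d}$.

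Part 2 follows by comparing volumes in the doubled ball. For part 3, $XQ$ lies in an ellipsoid of volume $\omega_p2^{-pj}\det(XX^{\mathsf T})^{1/2}$, and $\mathbb E\det(XX^{\mathsf T})\le d^p$. ∎

Let $X$ have full row rank $p\le d-2$, and let $S\sim\sigma$. Then $XS$ has a Lebesgue density. Define the *slice* $\sigma_{X,y}$ to be that density at $y$ times uniform probability on $\{s\in S^{d-1}:Xs=y\}$. Then $\sigma=\int\sigma_{X,y}\,dy$. If further rows $X'$ are appended, uniqueness of disintegration gives, for almost every $y$,
$$\sigma_{X,y}=\int\sigma_{(X,X'),(y,y')}\,dy'.\tag{1}$$

### 2.2 The learner and the main theorem

We use the model of [1, Section 2.2], with Borel rules. At time $t$ the learner sees $(x_t,\langle x_t,S\rangle)$, where the $x_t\sim N(0,I_d)$ are independent of each other and of $S\sim\sigma$. It then moves to one of at most $2^M$ states.

Transitions may depend on the current state, the current pair, the time, and independent shared or fresh randomness. Computation within a transition is unrestricted. The learner stops by time $T$, and its output depends on the data only through its final state and stopping time. It *succeeds* if the output is within angle $\epsilon=2^{-L}$ of $S$.

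There are at most $(T+1)2^M$ terminal outcomes. By Lemma 2.1, success probability $2/3$ therefore forces $R\ge-\log(T+1)-1$. So the smallest memory allowed below is within $O(\log d)$ bits of the minimum for any polynomial horizon.

**Theorem 2.2 (Observations and redundancy).** Fix $A>1$. Let $d\to\infty$ with
$$\frac{L}{d\log d}\to\infty,\qquad (d-1)L+\log d\le M\le AdL .$$
Put $R=M-(d-1)L$ and $\eta=\max\{d^{-1/5},(d/L)^{1/2}\}$. Then
$$(1-o(1))\frac{d^2}{6}\ln\frac{M}{R+\eta M}\ \le\ T^*\ \le\ (1+o(1))\frac{d^2}{6}\ln\frac{M}{R+L+d^2}.\tag{2}$$
The lower bound holds for any success probability bounded away from zero. The upper bound is attained with success probability tending to one for every signal.

Both logarithms in (2) are bounded below by a positive constant, since $R/M\le1-1/(2A)$.

**Corollary 2.3.** Under these hypotheses, $T^*\sim\frac{d^2}6\ln(M/R)$ if $R\ge\eta M$. For every allowed $R$, the two sides of (2) differ by a factor of at most $5+o(1)$.

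*Proof.* Suppose $R\ge\eta M$. The upper logarithm is at most $\ln(M/R)$. The lower one differs from $\ln(M/R)$ by at most $\ln2$, and by $o(1)$ when $R\ge\sqrt\eta\,M$. In either case the difference is $o(\ln(M/R))$.

If $R<\eta M$, the lower logarithm is at least $\ln(1/(2\eta))$. The upper one is at most $\ln(A/\eta^5)$, because $(L+d^2)/M\ge\eta^5/A$. ∎

## 3 Moments along a random flag

Fix integers $k\ge1$ and $\lambda\ge0$, and a number $0<\kappa\le1/d$. Call a finite Borel measure $\nu$ on $\mathbb R^d$ *$\beta$-admissible* if
$$\nu(Q)\le2^{-\beta j}\qquad(j\ge\lambda,\ Q\in\mathcal D_j).$$
We call $\lambda$ the *base level*. Slicing by $k$ Gaussian rows should lower the exponent by $k$. We bound the normalizations needed to make this true for many measures at once.

### 3.1 One block of rows

The first lemma is the cell form of [1, Lemma 3.2].

**Lemma 3.1 (Inverse distances).** Let $\nu$ be $\beta$-admissible with $\beta\le d$, and let $F$ be an affine plane of dimension $m\le\beta-k-1$. For $j\ge\lambda$ and $Q\in\mathcal D_j$,
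$$\int_Q\operatorname{dist}(x,F)^{-k}\,d\nu(x)\le C^d2^{-(\beta-k)j}.$$

*Proof.* For $i\ge j$, the projection of $Q$ onto $F$ has a $2^{-i}$-net of at most $(3\cdot2^{i-j})^m$ points. By Lemma 2.1, the part of $Q$ within $2^{-i}$ of $F$ has mass at most $C^d2^{m(i-j)-\beta i}$. In particular $\nu(Q\cap F)=0$.

Multiply this bound by $2^{k(i+1)}$ and sum over $i\ge j$. The series has ratio at most $1/2$. Points farther than $2^{-j}$ from $F$ contribute at most $2^{kj}\nu(Q)$. ∎

For a $k\times d$ matrix $X$, use the lower-limit density of [1, Lemma 5.3]:
$$f(\nu;X,y)=\liminf_{m\to\infty}\frac{\nu\{x:\|Xx-y\|\le1/m\}}{\omega_km^{-k}}.$$
Define the *normalizer*
$$Z_\beta[\nu](X,z)=1+\sum_{j\ge\lambda}2^{(\beta-k-\kappa)j}f\bigl(\nu|_{Q_j(z)};X,Xz\bigr).$$

**Lemma 3.2 (Mixed moments).**

(a) Let $\nu_i$ be $\beta_i$-admissible, with $k+i\le\beta_i\le d$ for $1\le i\le q$. For Gaussian $X$ and every $z$,
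$$\mathbb E\prod_{i=1}^qZ_{\beta_i}[\nu_i](X,z)\le(C^d/\kappa)^q.$$

(b) Fix $X$, and suppose $\nu=\int\nu_y\,dy$ with $\nu_y$ carried by $\{x:Xx=y\}$. For almost every $y$, the measure $Z_\beta[\nu](X,\cdot)^{-1}\nu_y$ is $(\beta-k-\kappa)$-admissible.

*Proof.* (a) Expand the product. A term is specified by a subset of the indices and a level $j_i$ for each chosen index. After relabelling the chosen indices as $1,\dots,m$ in their original order, the hypothesis $\beta_i\ge k+i$ still holds.

For fixed $x_1,\dots,x_m$, the joint Gaussian density of the vectors $X(x_i-z)$ is at most their Gram determinant to the power $-k/2$. By Gram–Schmidt, this is
$$\prod_{i=1}^m\operatorname{dist}\bigl(x_i,\operatorname{aff}(z,x_1,\dots,x_{i-1})\bigr)^{-k},$$
interpreted as $+\infty$ for degenerate tuples.

By Fatou's lemma and Tonelli's theorem, the expected product of the $m$ densities is at most the integral of this expression against $\prod_i\nu_i|_{Q_{j_i}(z)}$. Integrate in the order $x_m,\dots,x_1$. The plane in the $i$th factor has dimension at most $i-1\le\beta_i-k-1$, so Lemma 3.1 gives the bound $\prod_iC^d2^{-(\beta_i-k)j_i}$. Finally, sum over levels using $\sum_j2^{-\kappa j}\le C/\kappa$, and then over subsets.

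(b) The image of $\nu|_Q$ under $X$ has density $y\mapsto\nu_y(Q)$. By Lebesgue differentiation, for almost every $y$ we have $f(\nu|_Q;X,y)=\nu_y(Q)$ for all cells $Q$. On the part of $Q\in\mathcal D_j$ where $Xx=y$, the normalizer is then at least $2^{(\beta-k-\kappa)j}\nu_y(Q)$. ∎

### 3.2 Nested slices

For integers $2\le\beta\le n$, put $a_\beta=\lfloor(\beta-2)/k\rfloor$. Let $X_1,X_2,\dots$ be independent $k\times d$ Gaussian matrices, and let $X^{(a)}$ be the stack of the first $a$.

**Proposition 3.3 (Flag moment).** For $2\le\beta\le n$, let $h_\beta\ge0$ be Borel, with $h_\beta\sigma$ being $\beta$-admissible. There are Borel functions $Z_\beta(X^{(a_\beta)},s)\ge1$ with the following properties.

1. For almost every $X=X^{(a_\beta)}$ and $y$, the measure $(h_\beta/Z_\beta)\sigma_{X,y}$ is $(\beta-a_\beta(k+\kappa))$-admissible.
2. For $\sigma$-almost every $s$, we have $\mathbb E\prod_\beta Z_\beta\le(C^d/\kappa)^{d^2/k}$.

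*Proof.* Put $Z_\beta^{(0)}=1$, and interpret the slice with no rows as $\sigma$. For $1\le a\le a_\beta$, define
$$Z^{(a)}_\beta=Z_\beta^{(a-1)}\cdot Z_{\beta-(a-1)(k+\kappa)}[\nu](X_a,s),\qquad
\nu=\bigl(h_\beta/Z_\beta^{(a-1)}\bigr)\sigma_{X^{(a-1)},X^{(a-1)}s}.$$
Set $Z_\beta=Z_\beta^{(a_\beta)}$. By (1), Lemma 3.2(b) and Fubini's theorem, each stage lowers the exponent of almost every slice by $k+\kappa$. This proves part 1.

The pair $(X^{(a-1)},X^{(a-1)}S)$ has an absolutely continuous law. So for almost every $s$, the slices through $s$ are almost surely admissible at every stage.

The indices present at stage $a$ are $\beta=ak+1+i$ with $i\ge1$. Their current exponents are $k+1+i-(a-1)\kappa\ge k+i$. By Lemma 3.2(a), the product of the new factors at stage $a$ has conditional mean at most $(C^d/\kappa)^d$ given the earlier blocks. There are at most $d/k$ stages. ∎

## 4 Storage and progress

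This section proves the lower bound in (2). Implied constants may depend on $A$.

Consider a learner whose success probability is bounded away from zero. We may assume $T\le d^3$. Round $L$ down to an integer, and append the stopping time to the terminal state. These steps change $M$ and $R$ by $O(d)$, which does not affect the claimed bound. By averaging, we may fix the shared seed, the initial state, and an output for each terminal state without lowering the success probability.

Set
$$r=\lfloor1/\eta\rfloor,\quad k=\lceil d/r\rceil,\quad J=r^3,\quad\kappa=\frac1{dL},\quad E=C_0(d+\log L),$$
where $C_0$ is a large absolute constant. Then $a_\beta<r$, and the definition of $\eta$ gives
$$E=O(\eta^2L),\qquad J/k=O(\eta),\qquad kL=O(\eta M).\tag{3}$$

Let $W_i$ be the state after $i$ blocks of $k$ rows. It is constant for $i\le0$ and frozen after the learner stops. All blocks, including these idle ones, receive independent Gaussian rows. Let $N$ be the least multiple of $J$ with $N\ge T/k+r$. Then $Nk=T+o(d^2)$.

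### 4.1 Records and potentials

A *record* $V$ is a tuple of states $W_i$. Put $\ell_w(s)=\mathbb P(V=w\mid S=s)$ and
$$g_V(j)=\log\frac{\ell_V(S)}{\int_{Q_j(S)}\ell_V\,d\sigma}.$$
This is the logarithm of the posterior density at $S$, given $V$ and the cell $Q_j=Q_j(S)$. We also regard it as a function of the record's value $w$ and a point $s$, equal to $-\infty$ where the numerator or denominator vanishes.

For integers $0\le\lambda\le L$ and $2\le\beta\le n$, define
$$u_\beta^\lambda(V)=\min\Bigl\{(n-\beta)L,\ \min_{\lambda\le j\le L}\bigl(g_V(j)-\beta j\bigr)\Bigr\}.$$
For each fixed value of $V$, the measure $2^{u_\beta^\lambda}\sigma$ is $\beta$-admissible with base level $\lambda$. At levels $j\le L$ this holds because $2^{g_V(j)}$ has integral at most one on each cell. At levels $j>L$ it follows from $\sigma(Q)\le2^{-nj}$.

We measure storage and progress by
$$v_i=u^0_{2k}(W_i),\qquad\Phi_i^\lambda=\sum_{\beta=2}^n\ \sum_{a=0}^{a_\beta-1}u_\beta^\lambda(W_{i-a}).$$
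For orientation, a state that locates $S$ in a ball of radius $2^{-\ell}$ has $v_i\approx d\ell$.

**Convention.** The random inequalities below come from Markov's inequality in the form $\xi\le\log\mathbb E2^\xi+11\log(dL)$. Over all times, levels and exponents, at most $(dL)^{10}$ variables $\xi$ are used. So all these inequalities hold together with probability $1-o(1)$. We fix an outcome on which they hold and the learner succeeds.

**Lemma 4.1 (Comparing records).** Let $V$ be a subtuple of $\bar V$, and let $0\le i\le j\le L$. Then
$$g_V(j)\le g_{\bar V}(j)+E,\tag{4}$$
$$g_{\bar V}(j)-g_V(j)\le g_{\bar V}(i)-g_V(i)+E.\tag{5}$$
Moreover,
$$g_V(j)\ge nj-E,\qquad g_{W_0}(j)\le dj+E,\qquad g_{W_N}(j)\ge nL-E.\tag{6}$$

*Proof.* Given $(\bar V,Q_j)$, the function $2^{g_{\bar V}(j)}$ is the true density of $S$, and $2^{g_V(j)}$ is another probability density. The ratio of the second to the first has mean at most one, which gives (4).

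Inequality (5) follows in the same way from
$$2^{[g_{\bar V}(j)-g_V(j)]-[g_{\bar V}(i)-g_V(i)]}=\frac{\mathbb P(Q_j\mid V,Q_i)}{\mathbb P(Q_j\mid\bar V,Q_i)}.$$

For the constant record, $g(j)=-\log\sigma(Q_j)\ge nj$. Together with (4), this gives the first bound in (6). The second follows from $\mathbb E\,\sigma(Q_j)^{-1}\le C^d2^{dj}$, which counts the cells meeting the sphere. The third follows from the cap bound, since $\mathbb E[\mathbf 1_{\rm success}2^{-g_{W_N}(j)}]\le\epsilon^n$. ∎

**Lemma 4.2 (Returning from a slice).** Let $V$ be a record, and let $X$ be a $p\times d$ Gaussian matrix independent of $(S,V)$, with $p\le d-2$. Let $V'$ take finitely many values. Suppose its conditional law given $(S,V,X)$ depends only on $(V,X,XS,Q_j)$.

Let $H(w,w',X,s)\ge0$ be Borel, and suppose $\int_QH\,d\sigma_{X,y}\le2^{-\gamma j}$ for all $w,w'$, all $Q\in\mathcal D_j$, and almost every $(X,y)$. Then
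$$\mathbb E\bigl[H(V,V',X,S)\,2^{-g_V(j)}\bigr]\le C^d2^{-(\gamma+p)j}.$$

*Proof.* The factor $2^{-g_V(j)}$ cancels the likelihood $\ell_w(s)$. If $K$ is the kernel generating $V'$, the expectation is at most
$$\sum_{w,Q}\mathbb P(V=w,S\in Q)\ \mathbb E_X\int_{XQ}\sum_{w'}K(w'\mid w,X,y,Q)\int_QH\,d\sigma_{X,y}\,dy.$$
The sum over $w'$ is at most $2^{-\gamma j}$. Now apply Lemma 2.1(3). ∎

### 4.2 The cost of progress

**Proposition 4.3 (Shared memory budget).** For $1\le i\le N$ and $0\le\lambda\le L$,
$$\Phi_i^\lambda-\Phi^\lambda_{i-1}\le M-v_i+O(\eta M).$$

*Proof.* For each value $w$ of $W_i$, apply Proposition 3.3 to the functions $h_\beta=2^{u_\beta^\lambda}$ belonging to $w$. Take the blocks in reverse order, starting with block $i$.

Evaluate the normalizers at $w=W_i$. To bound the resulting expectation, sum over $w$ and drop the indicator of $W_i=w$. For each $w$, the function $2^{u^0_{2k}}$ has integral at most $C^d$. Hence
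$$\mathbb E\Bigl[2^{v_i}\prod_\beta Z_\beta\Bigr]\le2^MC^d(C^d/\kappa)^{rd},$$
and so
$$v_i+\sum_\beta\log Z_\beta\le M+O(rdE).\tag{7}$$

Fix $\beta$ with $a_\beta\ge1$. Apply Lemma 4.2 with $V=W_{i-a_\beta}$, $V'=W_i$, the $a_\beta k$ intervening rows, and $H=h_\beta/Z_\beta$. Since $a_\beta\kappa L\le1$, we obtain
$$u_\beta^\lambda(W_i)-\log Z_\beta\le g_{W_{i-a_\beta}}(j)-\beta j+E\qquad(\lambda\le j\le L).$$
The left side is also at most $(n-\beta)L$, because $Z_\beta\ge1$. Therefore
$$u_\beta^\lambda(W_i)-u_\beta^\lambda(W_{i-a_\beta})\le\log Z_\beta+E.$$

Summed over $\beta$, the left side equals $\Phi_i^\lambda-\Phi_{i-1}^\lambda$. The claim follows from (7), since $rdE=O(\eta M)$ by (3). ∎

**Lemma 4.4 (Slow growth of storage).** For $1\le m\le J$,
$$u^0_{2k}(W_i,\dots,W_{i+m})\le v_i+O(mM/k).$$
In particular, $v_{i+1}\le v_i+O(M/k)$.

*Proof.* Let $V=(W_i,\dots,W_{i+m-1})$ and $V'=W_{i+m}$, and let $X$ be the last block. Put $h=2^{u^0_{2k}(V,V')}$ and $Z=Z_{2k}[h\sigma](X,S)$.

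Condition on $(V,S)$, sum over the values of $V'$, and apply Lemma 3.2(a) to $k$ equal measures. This gives $\mathbb EZ^k\le2^M(C^d/\kappa)^k$, so $\log Z\le M/k+O(E)$.

Lemmas 3.2(b) and 4.2, applied to $H=h/Z$ as in the preceding proof, give
$$u^0_{2k}(V,V')\le u^0_{2k}(V)+\log Z+E.$$
Iterate, using $E=O(M/k)$. The last assertion follows from (4). ∎

### 4.3 Progress requires storage

Lemma 4.4 allows a gain of order $M/k$ in every block. At precisions that the learner has not stored, the next proposition allows that gain only once in $J$ blocks.

**Proposition 4.5 (No progress beyond the stored digits).** There is a constant $C_1$ such that, if $v_i\le d\lambda-C_1\eta M$, then for every $\beta$,
$$u_\beta^\lambda(W_{i+J})\le u_\beta^\lambda(W_i)+M/k+O(JE).$$

*Proof.* Write $V_m=W_{i+m}$ and $\bar V=(V_0,\dots,V_J)$. Let $X_m$ be the block leading from $V_{m-1}$ to $V_m$. Put
$$\iota_m(j)=g_{(V_m,V_J)}(j)-g_{V_m}(j)=\log\frac{\mathbb P(V_J\mid V_m,S)}{\mathbb P(V_J\mid V_m,Q_j)}.$$
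Thus $\iota_J=0$, and our task is to bound $\iota_0$.

*Bounds at a fixed level.* Fix $j\le L$. Put $h_m=2^{u^j_{2k}(V_{m-1},V_J)}$ and $Z_m=Z_{2k}[h_m\sigma](X_m,S)$, with base level $j$.

Substitute a fixed value for $V_J$ in all the $Z_m$. Each block $X_m$ is independent of $S$ and the past. Successive conditioning and Lemma 3.2(a) then bound the mean of $\prod_mZ_m^k$ by $(C^d/\kappa)^{kJ}$. Summing over the $2^M$ values of $V_J$ gives
$$\sum_{m=1}^J\log Z_m\le M/k+O(JE).\tag{8}$$
The term $M/k$ appears only once here.

Given $S$ and the run through block $m$, the state $V_J$ has law $\mathbb P(\cdot\mid V_m,S)$. Inserting the factor $2^{-\iota_m(j)}$ into a nonnegative expectation replaces this law by at most $\mathbb P(\cdot\mid V_m,Q_j)$. After averaging over $V_m$, the new kernel depends only on $(V_{m-1},X_m,X_mS,Q_j)$. Lemma 4.2 therefore applies to $H=h_m/Z_m$ and yields
$$u^j_{2k}(V_{m-1},V_J)-\log Z_m\le\iota_m(j)+g_{V_{m-1}}(j)-2kj+E.\tag{9}$$
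By our convention, (8) and (9) hold for all $j$ simultaneously.

*Choice of level.* By Lemma 4.4 and (3), we have $u^0_{2k}(\bar V)\le v_i+O(\eta M)$. Also $(n-2k)\lambda\ge d\lambda-O(\eta M)$. For large $C_1$, the hypothesis thus gives
$$u^0_{2k}(\bar V)+E<(n-2k)\lambda.\tag{10}$$
In particular, $u^0_{2k}(\bar V)=g_{\bar V}(j^*)-2kj^*$ for a minimizing level $j^*$. The first bound in (6) shows that $j^*<\lambda$.

Let $V=(V_{m-1},V_J)$. By (5) and the minimality of $j^*$,
$$g_V(j)-g_V(j^*)\ge g_{\bar V}(j)-g_{\bar V}(j^*)-E\ge2k(j-j^*)-E\qquad(j^*\le j\le L).$$
By (4) and (10), we also have $g_V(j^*)-2kj^*<(n-2k)L$. Hence
$$u_{2k}^{j^*}(V)\ge g_V(j^*)-2kj^*-E.$$

*Telescoping.* At level $j^*$, inequality (9) now gives
$$\iota_{m-1}(j^*)\le\iota_m(j^*)+\log Z_m+2E.$$
By (8), it follows that $\iota_0(j^*)\le M/k+O(JE)$. For $\lambda\le j\le L$, inequalities (4) and (5) give
$$g_{V_J}(j)-g_{V_0}(j)\le\iota_0(j)+E\le\iota_0(j^*)+2E.$$
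Taking the minima that define $u_\beta^\lambda$ completes the proof. ∎

### 4.4 The logarithmic lower bound

*Proof of the lower bound in Theorem 2.2.* Divide the $N$ blocks into windows $I=(i,i+J]$. Let $\bar v_I$ and $o_I$ be the maximum and the oscillation of $v_t$ over $i-r\le t\le i+J$.

The upward steps of $v_t$ are $O(M/k)$, and (6) gives $v_0\le E$ and $v_N\ge-E$. So its total variation is $O(NM/k)$. Each step belongs to at most two of the enlarged windows. By (3),
$$J\sum_Io_I=O(\eta NM).\tag{11}$$

Fix $\lambda$, and consider the increase of $\Phi^\lambda$ across a window.

* If $\bar v_I\le d\lambda-C_1\eta M$, apply Proposition 4.5 at the starting times $i-a$ for $0\le a<r$. The increase is at most $dr(M/k+O(JE))=J\cdot O(\eta M)$.
* Otherwise, Proposition 4.3 bounds the increase by $J(M-\bar v_I+o_I+O(\eta M))$.

On the other hand, $W_{N-a}=W_N$ for $a<r$. The last two bounds in (6) give
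$$\Phi_N^\lambda-\Phi_0^\lambda\ge\sum_\beta a_\beta\bigl[(n-\beta)(L-\lambda)-L-2E\bigr]\ge\frac{d^3}{6k}(L-\lambda)-O(d^2L).$$
Here we used $a_\beta\ge\beta/k-2$ and $\sum_\beta\beta(n-\beta)=d^3/6-O(d^2)$.

Let $\pi$ be the empirical distribution of $M-\bar v_I$ over the windows, and put $F(x)=\int_{[0,x]}z\,d\pi(z)$. Combine the preceding bounds with (11), and multiply by $k$:
$$\frac{d^2}{6}\bigl(dL-d\lambda-O(\eta M)\bigr)\le Nk\bigl[F(M-d\lambda+C_1\eta M)+O(\eta M)\bigr].$$
Take $\lambda=\lceil(M-x+C_1\eta M)/d\rceil$. For a constant $C_2\ge C_1$ and $R'=R+C_2\eta M$, we obtain
$$\frac{d^2}6(x-R')\le Nk\bigl[F(x)+C_2\eta M\bigr]\qquad(R'\le x\le M).\tag{12}$$

Put $x_0=R+\eta M\ln r$, so that $R'\le x_0<M$ for large $d$. Integrate (12) against the measure $x^{-2}dx$ on $[x_0,M]$ plus an atom of mass $1/M$ at $M$. For $z\le M$, this measure gives $[z,M]$ mass $1/\max\{z,x_0\}$. So the integral of $F$ is at most one. The integral of $x-R'$ is $\ln(M/x_0)+1-R'/x_0$. Therefore
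$$\frac{d^2}{6}\ln\frac M{x_0}\le Nk\Bigl(1+\frac{C_2}{\ln r}\Bigr).$$

It remains to compare $x_0$ with $R+\eta M$. If $R\ge\sqrt\eta\,M$, their ratio tends to one. Otherwise the ratio is at most $\ln r$, while $\ln(M/(R+\eta M))\ge\frac12\ln r-1$. In both cases $\ln(M/x_0)\sim\ln(M/(R+\eta M))$. Since $Nk=T+o(d^2)$, the lower bound follows. ∎

## 5 A learner that fits in the space of its answer

The learner encloses the signal $s$ in an ellipsoid whose axis lengths form a geometric progression. Each round of observations shrinks the ellipsoid while preserving its shape. The center is stored only through a hash.

In this section $r$ is a large fixed integer, unrelated to the $r$ of Section 4. Constants $c_r,C_r,b_r$ depend only on $r$, and $d$ is large. Split the coordinates into $r$ consecutive nonempty groups of size at most $k=\lceil d/r\rceil$. For an integer $b\ge1$, let $D$ be the diagonal matrix equal to $2^{b(j-1)}$ on group $j$.

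### 5.1 One round of refinement

**Lemma 5.1 (Storing an orientation).** There is a finite set $\mathcal O$ of orthogonal matrices with
$$\log|\mathcal O|\le k^2r^3b/6+C_rd^2$$
such that every orthogonal $O$ has some $O'\in\mathcal O$ with $\|DO'v\|\le4\|DOv\|$ for all $v$.

*Proof.* Let $\mathcal U$ be the set of orthogonal $U$ with $\|DU^{\pm1}D^{-1}\|\le2$. Choose $\mathcal O$ maximal subject to the sets $\mathcal UO'$ being disjoint. For any $O$, some $O'\in\mathcal O$ equals $U_2^{-1}U_1O$ with $U_1,U_2\in\mathcal U$. This gives the required inequality. Also $|\mathcal O|\le1/\mu(\mathcal U)$, where $\mu$ is Haar probability.

To bound $\mu(\mathcal U)$, use the Cayley map $\mathcal C(\Omega)=(I+\Omega)(I-\Omega)^{-1}$. Let $\mathcal B$ be the set of skew matrices of norm at most $1/(3r)$. Then $\mathcal C(\mathcal B)$ contains every orthogonal $U$ with $\|U-I\|\le1/(3r)$. A volume argument in the $d^2$-dimensional space of matrices covers the orthogonal group by $(1+6r)^{d^2}$ translates of that neighborhood. So $\mu(\mathcal C(\mathcal B))\ge(1+6r)^{-d^2}$.

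Let $\Psi$ be the linear map on skew matrices that multiplies block $(i,j)$ by $2^{-b|i-j|}$. Since $\sum_{i<j}(j-i)\le r^3/6$, we have $\det\Psi\ge2^{-k^2r^3b/6}$. For $\Omega\in\mathcal B$, all blocks of $\Psi\Omega$ and of $D(\Psi\Omega)D^{-1}$ have norm at most $1/(3r)$. Both matrices therefore have norm at most $1/3$, which shows that $\mathcal C(\Psi\mathcal B)\subset\mathcal U$.

Finally,
$$\mathcal C(\Omega)-\mathcal C(\Omega')=2(I-\Omega)^{-1}(\Omega-\Omega')(I-\Omega')^{-1}.$$
On skew matrices of norm at most $1/3$, the map $\mathcal C$ thus multiplies Frobenius distances by a factor in $[1,2]$. Haar measure is a multiple of the corresponding Hausdorff measure. Hence $\mu(\mathcal U)\ge2^{-d^2}\det\Psi\cdot\mu(\mathcal C(\mathcal B))$. ∎

**Lemma 5.2 (One round).** Let $\rho>0$ and $0<\delta\le2^{-br}\rho$ be prescribed. Suppose the learner holds $O\in\mathcal O$ and $c$ with $\|DO(s-c)\|\le\rho$. From $k'=\lceil(1+1/r)k\rceil$ fresh observations it finds $O'\in\mathcal O$ and $c'\in(\delta/\sqrt d)\mathbb Z^d$ such that
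$$\|DO'(s-c')\|\le2^{b_r-b}\rho,$$
except with probability $e^{-c_rd}$. Apart from the center, it stores at most $(r/6+3)d^2b+C_rd^2$ bits.

*Proof.* Put $\zeta=2^{-br}$ and $e=s-c$, and let $X$ be the matrix of new rows. As the rows arrive, round their entries to $\zeta\mathbb Z$, obtaining $\widetilde X$. Round the residuals $\langle x,s\rangle-\langle x,c\rangle$ to $\zeta\rho\mathbb Z$, obtaining $\tilde z$.

We use two standard estimates. The singular values of a $k'\times m$ Gaussian matrix, $m\le k'$, lie within $\sqrt m+t$ of $\sqrt{k'}$ except with probability $2e^{-t^2/2}$ [12, Corollary 5.35]. A matrix of size at most $d\times d$ with independent centered entries in $[-1,1]$ has norm at most $C\sqrt d$ except with probability $2e^{-d}$ [13, Theorem 4.4.5]. The rounding errors are independent and centered by symmetry. So, except with probability $e^{-c_rd}$:

* every row has length at most $2\sqrt d$, and $\|X\|\le3\sqrt d$;
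* $\|X-\widetilde X\|\le C\zeta\sqrt d$;
* $\|Xv\|\ge c_r\sqrt d\,\|v\|$ whenever $Ov$ is supported on a single group.

Counting lattice points in a ball, each rounded row takes $d(br+C)$ bits. Each residual takes $br+C\log d$ bits. Together with Lemma 5.1, this gives the memory bound. On overflow the learner enters a fixed failure state.

The learner now selects any $e'$ satisfying
$$\|DOe'\|\le\rho,\qquad\|\widetilde Xe'-\tilde z\|\le C\zeta\rho\sqrt d,$$
as $e$ does. It also knows the quadratic form
$$B(v)=\|DOv\|^2+\frac{\|\widetilde Xv\|^2}{\zeta^2d},$$
and $B(e-e')\le C\rho^2$.

Suppose $Ov$ is supported on groups $j,\dots,r$. Write $v=v'+v''$, where $Ov'$ is the part in group $j$. Then
$$\|v''\|\le2^{-bj}\sqrt{B(v)},\qquad\|Xv\|\le C\zeta\sqrt{dB(v)},\qquad c_r\sqrt d\,\|v'\|\le\|Xv\|+3\sqrt d\,\|v''\|.$$
Hence $B(v)\ge c_r2^{2bj}\|v\|^2$ on this subspace.

List the eigenvalues of $B$ in increasing order. By the min–max principle, those with positions in group $j$ are at least $c_r2^{2bj}$. Diagonalizing $B$ and applying Lemma 5.1 gives $O'\in\mathcal O$ with $\|DO'v\|\le C_r2^{-b}\sqrt{B(v)}$ for all $v$. Let $c'$ be $c+e'$ rounded to the grid. The rounding adds at most $\|D\|\delta\le2^{-b}\rho$. ∎

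### 5.2 Recovering the center from the next equation

**Lemma 5.3 (Hashing the center).** Let $\delta\le\rho$ be prescribed. Suppose the state contains $c\in(\delta/\sqrt d)\mathbb Z^d$ with $\|c-s\|\le\rho$, and another observation follows. Then $c$ can be replaced by
$$(d-2)\log(1+1/\rho)+d\log(\rho/\delta)+Cd$$
bits, at a cost of $2^{-d}$ in success probability.

*Proof.* The next observation confines $s$ to a sphere of dimension $d-2$ and radius at most one. Comparing volumes in a shell of its hyperplane, this sphere has a $\rho$-net of size at most $C^d(1+1/\rho)^{d-2}$. A ball of radius $2\rho$ contains at most $(C\rho/\delta)^d$ grid points. The product of these two numbers bounds the number of possible centers given that observation.

Store a uniformly random hash of $c$, with $2^d$ times that many values. Use an independent hash function at each time, supplied by the shared seed. The probability that another possible center has the same hash is at most $2^{-d}$. Otherwise the learner recovers $c$ and makes its original transition. ∎

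### 5.3 The schedule

*Proof of the upper bound in Theorem 2.2.* We first compute a vector within $2^{-L'}$ of $s$, where $L'=L+2\log d$. Put
$$\Sigma(\ell)=M-(d-2)\ell .$$
Since $L/(d\log d)\to\infty$, we have $\Sigma(L')\sim R+L$. Let $K\ge r$ be a sufficiently large constant depending on $r$. Let $\ell_*$ be the smaller of $L'$ and the solution of $\Sigma(\ell)=Kd^2$.

*Refinement phases.* Start at level $0$ with $c=0$. A phase takes the bound on $\|s-c\|$ from $2^{-\ell_0}$ to $2^{-\ell_1}$. With $\Sigma=\Sigma(\ell_0)$, its parameters are
$$\ell_1=\min\Bigl\{\ell_*,\ \ell_0+\frac{\Sigma}{rd}\Bigr\},\qquad b=\Bigl\lfloor\frac{(1-1/r)\Sigma}{(r/6+4)d^2}\Bigr\rfloor,\qquad\delta=2^{-br-\ell_1}.$$

Round $c$ to the grid $(\delta/\sqrt d)\mathbb Z^d$. Every orientation then satisfies $\|DO(s-c)\|\le2^{br-\ell_0}$. Repeat Lemma 5.2 until the radius is at most $2^{-\ell_1}$. The radii depend only on the time and need not be stored.

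Throughout the phase $\|s-c\|\le2^{br-\ell_0}$. By Lemma 5.3, the center takes at most
$$(d-2)\ell_0+d(\ell_1-\ell_0)+2dbr+Cd\ \le\ M-(1-1/r)\Sigma+2dbr+Cd$$
bits. For large $K$, the choice of $b$ leaves room for the other data in Lemma 5.2. It also ensures $b-b_r\ge(1-C/r)\,6\Sigma/(rd^2)$. The number of observations in the phase is therefore at most
$$k'\Bigl(\frac{\ell_1-\ell_0+br}{b-b_r}+1\Bigr)\le\Bigl(1+\frac Cr\Bigr)\frac{d^3}{6}\int_{\ell_0}^{\ell_1}\frac{d\ell}{\Sigma(\ell)}+Cd .$$

The values of $\Sigma$ decrease geometrically and remain at least $L/2$. So there are $O(r\log d)$ phases. Since $\Sigma(\ell_*)\ge(1-1/r-o(1))(R+L+d^2)$, their total length is at most
$$\bigl(1+O_A(1/r)+o(1)\bigr)\frac{d^2}{6}\ln\frac{M}{R+L+d^2}.\tag{13}$$

*The last digits.* Suppose $\ell_*<L'$. Then $L'-\ell_*\le2Kd$ and $R+L=O(Kd^2)$, so the logarithm in (13) tends to infinity.

Run $t=\lceil CKd^2\rceil$ Kaczmarz steps. Each step projects $c$ onto the observed hyperplane and rounds it to the grid with $\delta=2^{-L'}/d^3$. Without rounding, the mean squared error contracts by $1-1/d$ per step. Since projections are contractions, rounding adds at most $(t+1)\delta$ in total. The final error is thus at most $2^{-L'}$, except with probability $2^{-d}$.

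The error stays below $2^{1-\ell_*}$ during these steps. Lemma 5.3 stores the center in $(d-2)L+O(Kd+d\log d)\le M$ bits. The additional $O(Kd^2)$ observations are negligible in (13).

*Writing the answer.* In its last transition the learner has a vector within $\epsilon/d^2$ of $s$. It stores the index of the nearest of $2^M$ independent uniform unit vectors, taken from the shared seed.

A cap of angular radius $\theta\le\pi/2$ has measure at least
$$\frac{\omega_n\sin^n\theta}{d\,\omega_d}\ge\frac{\sin^n\theta}{\sqrt{2\pi d}}.$$
Since $2^M\ge d\epsilon^{-n}$, some codeword is within angle $(1-1/d)\epsilon$ of $s$, except with probability $e^{-c\sqrt d}$. In that case the stored codeword is within angle $\epsilon$ of $s$.

There are $O(d^2\log d)$ steps, and every other failure probability is exponentially small in $d$. So the learner succeeds with probability $1-o(1)$ for every $s$. Letting $r$ grow sufficiently slowly in (13) completes the proof. ∎
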